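# A Short Proof of the Risk Formulas for Regression with a Gaussian Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-dimensional risks of ridge regression are usually derived from deterministic equivalents for a resolvent and for a product of two resolvents. Tiomoko and Schnoor take this route for maximum a posteriori (MAP) regression with concentrated features. We give a short, self-contained proof that needs neither matrix equivalent. Pairing the normal equation with one vector yields a linear equation for the test risk, and the only random matrix input is the value of two scalar traces. The proof covers general covariances and gives an error of order $n^{-1/2}$. One term of their training risk formula is incorrect for anisotropic features; we give a counterexample and prove the corrected formula.

**Keywords:** ridge regression, informative priors, leave-one-out, random matrix theory

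## 1. Introduction

When the dimension $d$ is proportional to the sample size $n$, the risks of ridge regression are governed by one scalar fixed point. Tiomoko and Schnoor [1, Theorem 1] state such formulas for a penalty centered at a prior guess. Their proof sketch expands the risks in the resolvent $Q$ of the sample covariance, then imports deterministic equivalents for $Q$ and $Q\Sigma Q$. These equivalents contain the difficulty. The first is established for concentrated data in [2, 3]. Expressions with two resolvents are then handled by differentiating a one-resolvent approximation [4, 5, 6, 7] or by a further leave-one-out analysis [8, 9].

Closer in spirit to our argument, El Karoui [10] and Mai and Liao [11] start from the stationarity equation of the estimator. They treat general losses, under more structured designs, and pass through Gaussian approximations. The min–max approach of [12] allows concentrated designs but is conditional. Mourtada and Rosasco [13] use exchangeability to give an elementary analysis of ridge regression, which yields upper bounds rather than exact asymptotics.

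This note contributes the following.

1. **A direct proof.** One inner product with the normal equation gives $\mathcal R_{\rm test}\approx\sigma^2+b^\top\Sigma b+\alpha\mathcal R_{\rm test}$, with explicit $b$ and $\alpha$. There is no bias–variance expansion, no equivalent for $Q\Sigma Q$ or for $v^\top Qv$, no differentiation of limits, no martingale inequality and no Gaussian comparison.
2. **A rate.** Under the assumptions of [1], both risks are approximated to order $n^{-1/2}$. The spectrum of $\Sigma$ need not converge or stay away from zero.
3. **A correction.** We recover the test risk of [1] and the noise term of its training risk exactly as printed. The remaining term is right for isotropic features, but in general it must be replaced: it can make the predicted risk negative (Section 5).

The preparatory steps are classical, and we prove them in full. Step 1 follows [14, 2], Step 3 is a real-variable form of the trace computation in [15, 16], and Step 4 is the identity behind generalized cross-validation [17]. The moment notation is borrowed from [10]. In Step 5, leaving out a sample plays the role that Stein's formula plays for Gaussian data, as in [18]. What is new, to our knowledge, is the choice of vector in Step 5, which makes these steps sufficient.

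## 2. Assumptions and Setup

We work in the model of [1]. The samples $(x_i,y_i)\in\mathbb R^d\times\mathbb R^q$, $i\le n$, are i.i.d., with
$$
y_i=\Theta_\star^\top x_i+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2I_q)\ \text{ independent of }x_i .
$$
They form the columns of $X\in\mathbb R^{d\times n}$ and $Y\in\mathbb R^{q\times n}$. Fix $\lambda>0$ and a deterministic prior guess $\Theta_0$. The MAP estimator minimizes $\frac1n\|Y-\Theta^\top X\|_F^2+\lambda\|\Theta-\Theta_0\|_F^2$, so
$$
\Theta_{\rm MAP}=Q\Big(\tfrac1nXY^\top+\lambda\Theta_0\Big),\qquad Q=\Big(\tfrac1nXX^\top+\lambda I\Big)^{-1}.\tag{1}
$$

**Definition 1 (Risks).** With $(x,y)$ a fresh sample and expectations over all randomness,
$$
\mathcal R_{\rm test}=\tfrac1q\,\mathbb E\|\Theta_{\rm MAP}^\top x-y\|^2,\qquad
\mathcal R_{\rm train}=\tfrac1{qn}\,\mathbb E\|\Theta_{\rm MAP}^\top X-Y\|_F^2 .
$$

**Assumption 1 (Concentration).** There are $C_0,\rho,\gamma>0$, not depending on $d$, such that every 1-Lipschitz $\varphi:\mathbb R^d\to\mathbb R$ satisfies
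$$
\mathbb P\big(|\varphi(x)-\mathbb E\varphi(x)|\ge z\big)\le C_0\exp\big(-(z/\rho)^\gamma\big)\qquad\text{for all }z>0 .
$$

**Assumption 2 (Proportional growth).** $d/n\to c\in(0,\infty)$.

As in [1], the features are centered, with positive definite covariance $\Sigma=\mathbb E[xx^\top]$. We write $\Delta=\Theta_\star-\Theta_0$ and $S=\|\Delta\|_F^2$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

## 3. Main Results

**Theorem 1 (Asymptotic risks).** *Let $(\mu_j,v_j)_{j\le d}$ be orthonormal eigenpairs of $\Sigma$, and let $s_j=\|\Delta^\top v_j\|^2$. The equation*
$$
\delta=\frac{1+\delta}{n}\sum_{j=1}^d\frac{\mu_j}{\mu_j+\kappa},\qquad \kappa=\lambda(1+\delta),\tag{2}
$$
*has a unique solution $\delta\ge0$. Put*
$$
\alpha=\frac1n\sum_{j=1}^d\frac{\mu_j^2}{(\mu_j+\kappa)^2},\qquad
\bar R=\frac1{1-\alpha}\Bigg(\sigma^2+\frac{\kappa^2}{q}\sum_{j=1}^d\frac{\mu_js_j}{(\mu_j+\kappa)^2}\Bigg).
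$$
*Under Assumptions 1 and 2,*
$$
\big|\mathcal R_{\rm test}-\bar R\big|+\Big|\mathcal R_{\rm train}-\frac{\bar R}{(1+\delta)^2}\Big|\le\frac{C}{\sqrt n}\Big(\sigma^2+\frac Sq\Big),
$$
*where $C$ depends only on $\lambda,C_0,\rho,\gamma$ and an upper bound for $d/n$.*

In particular, both errors vanish when $\sigma^2$ and $S/q$ stay bounded, whatever the output dimension $q$.

**Proof.** The two risks, $\bar R$ and $\sigma^2+S/q$ are averages over the $q$ output coordinates, and they scale quadratically with $(\Delta,\sigma)$. So we may assume $q=1$ and $\sigma^2+\|\Delta\|^2=1$.

Write $U=O(a)$ if $(\mathbb E\|U\|^p)^{1/p}\le C_p\,a$ for every $p\ge1$, where $C_p$ depends only on $p$ and the parameters listed in the theorem. Write
$$
U\approx V\quad\text{if}\quad U-V=O(n^{-1/2}).
$$
By the inequalities of Hölder and Minkowski, the relation $\approx$ is preserved by multiplying by an $O(1)$ factor, averaging over the samples, and taking expectations.

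**Step 1: Linear and quadratic forms.** Integrating the tail in Assumption 1 gives $\varphi(x)=\mathbb E\varphi(x)+O(1)$. Since $x$ is centered, $v^\top x=O(1)$ for unit vectors $v$, and hence $\Sigma=O(1)$.

For $0\preceq M\preceq I$, the function $\varphi(x)=\|M^{1/2}x\|$ is 1-Lipschitz, with mean at most $\sqrt{\operatorname{tr}\Sigma}=O(\sqrt n)$. Squaring gives $x^\top Mx=(\mathbb E\varphi(x))^2+O(\sqrt n)$. Subtracting the expectation of this relation gives $x^\top Mx=\operatorname{tr}(\Sigma M)+O(\sqrt n)$. For a general $M$, split its symmetric part into positive and negative parts. By conditioning, we conclude that
$$
x=O(\sqrt n),\qquad v^\top x=O(1),\qquad \tfrac1nx^\top Mx\approx\tfrac1n\operatorname{tr}(\Sigma M)\tag{3}
$$
for any vector $v=O(1)$ and matrix $M=O(1)$ independent of $x$.

**Step 2: The fixed point.** Let $A=\Sigma(\Sigma+\kappa I)^{-1}$, so that $0\preceq A\preceq I$. Equation (2) is equivalent to
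$$
\frac1{1+\delta}+\frac1n\operatorname{tr}A=1 .
$$
As $\delta$ runs over $[0,\infty)$, the left side decreases continuously and strictly from a value above $1$ towards $0$. So there is exactly one solution. From $A\preceq\Sigma/\kappa$ and $\alpha=\frac1n\operatorname{tr}A^2\le\frac1n\operatorname{tr}A$ we get
$$
\delta\le\frac{\operatorname{tr}\Sigma}{n\lambda}=O(1),\qquad 1-\alpha\ge\frac1{1+\delta}.\tag{4}
$$

**Step 3: Two traces.** Let $Q_i$ be $Q$ with $x_i$ replaced by $0$. Both matrices lie between $0$ and $I/\lambda$. Their difference $Q_i-Q=\frac1nQx_ix_i^\top Q_i$ has rank at most one. For deterministic $B=O(1)$, define
$$
\tau(B)=\tfrac1n\operatorname{tr}(BQ)=O(1),\qquad \ell_i(B)=\tfrac1nx_i^\top BQ_ix_i .
$$
By (3) and the rank bound, $\ell_i(B)\approx\tau(\Sigma B)$. Applying $Q_i-Q$ to $x_i$ gives $Qx_i=Q_ix_i/(1+\ell_i(I))$.

The two traces we need are $t=\tau(\Sigma)$ and $u=\tau(\Sigma A)$. They satisfy $0\le u\le t$, because $0\preceq\Sigma A\preceq\Sigma$. Take the trace of $B=\lambda BQ+\frac1n\sum_iBQx_ix_i^\top$. Since the denominators below are at least $1$,
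$$
\frac1n\operatorname{tr}B=\lambda\tau(B)+\frac1n\sum_{i=1}^n\frac{\ell_i(B)}{1+\ell_i(I)}\approx\lambda\tau(B)+\frac{\tau(\Sigma B)}{1+t}.
$$
Multiplying by $1+\delta$ gives
$$
\frac{1+\delta}n\operatorname{tr}B\approx\tau\big((\Sigma+\kappa I)B\big)-(t-\delta)\frac{\tau(\Sigma B)}{1+t}.
$$
For $B=A$ this reads $\delta\approx t-(t-\delta)u/(1+t)$, so $(t-\delta)(1+t-u)\approx0$. As $1+t-u\ge1$, we get $t\approx\delta$. For $B=A^2$ it then reads $(1+\delta)\alpha\approx u$. Therefore
$$
\ell_1(I)\approx\delta,\qquad \ell_1(A)\approx(1+\delta)\alpha.\tag{5}
$$

**Step 4: Leaving out one sample.** Let $h=\Theta_{\rm MAP}-\Theta_\star$ be the estimation error and $r_i=\varepsilon_i-x_i^\top h$ the residuals. Then $\mathcal R_{\rm test}=\sigma^2+\mathbb E[h^\top\Sigma h]$ and, by exchangeability, $\mathcal R_{\rm train}=\mathbb E[r_1^2]$. With $\varepsilon=(\varepsilon_i)_{i\le n}$, formula (1) becomes $h=Q(\frac1nX\varepsilon-\lambda\Delta)$. Equivalently, $h$ solves the normal equation
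$$
\lambda(h+\Delta)=\frac1n\sum_{i=1}^nr_ix_i.\tag{6}
$$
Since $\frac1nQXX^\top Q\preceq Q\preceq I/\lambda$, we have $\|h\|\le\|\varepsilon\|/\sqrt{n\lambda}+\|\Delta\|=O(1)$.

Let $h_1$ be $h$ with $x_1$ replaced by $0$. It obeys the same bound and is independent of $(x_1,\varepsilon_1)$. By (3), the left-out residual $e=\varepsilon_1-x_1^\top h_1$ is $O(1)$. Subtracting the normal equations for $h$ and $h_1$ gives $Q_1^{-1}(h-h_1)=\frac1nr_1x_1$. As $e-r_1=x_1^\top(h-h_1)$, it follows that
$$
h=h_1+\tfrac1nr_1Q_1x_1,\qquad e=(1+\ell_1(I))\,r_1.\tag{7}
$$
In particular $|r_1|\le|e|$. Hence $h\approx h_1$ by (3), and $e\approx(1+\delta)r_1$ by (5). Consequently
$$
(1+\delta)^2\,\mathcal R_{\rm train}\approx\mathbb E[e^2]=\sigma^2+\mathbb E[h_1^\top\Sigma h_1]\approx\mathcal R_{\rm test}.\tag{8}
$$

**Step 5: One inner product.** Define
$$
b=\kappa(\Sigma+\kappa I)^{-1}\Delta,\qquad g=A(h-b),\qquad g_1=A(h_1-b).
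$$
These vectors are $O(1)$, and $g\approx g_1$. The vector $g$ is chosen to produce a difference of squares. Indeed $\Sigma h+\kappa(h+\Delta)=(\Sigma+\kappa I)(h+b)$, so
$$
g^\top\Sigma h+\kappa\,g^\top(h+\Delta)=(h-b)^\top\Sigma(h+b)=h^\top\Sigma h-b^\top\Sigma b.\tag{9}
$$
By (7) and (5),
$$
x_1^\top g=x_1^\top g_1+r_1\ell_1(A)\approx x_1^\top g_1+\alpha e,
$$
and the right side is $O(1)$ by (3). Now pair (6) with $(1+\delta)g$ and use exchangeability:
$$
\begin{aligned}
\kappa\,\mathbb E[g^\top(h+\Delta)]&=\mathbb E\big[(1+\delta)r_1\,x_1^\top g\big]\\
&\approx\mathbb E[e\,x_1^\top g_1]+\alpha\,\mathbb E[e^2]\\
&=-\mathbb E[g_1^\top\Sigma h_1]+\alpha\,\mathbb E[e^2]\\
&\approx-\mathbb E[g^\top\Sigma h]+\alpha\,\mathcal R_{\rm test}.
\end{aligned}
$$
The third line uses $\mathbb E[e\,x_1\mid h_1]=-\Sigma h_1$, and the fourth uses (8). Taking expectations in (9) therefore gives
$$
\alpha\,\mathcal R_{\rm test}\approx\mathcal R_{\rm test}-\sigma^2-b^\top\Sigma b .
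$$
By (4) we may divide by $1-\alpha$. Since $b^\top\Sigma b=\kappa^2\sum_j\mu_js_j/(\mu_j+\kappa)^2$, this yields $\mathcal R_{\rm test}\approx\bar R$. The training risk follows from (8). ∎

**Agreement with the printed formulas.** The signal term of $\bar R$ is the one in the test risk of [1, Theorem 1]. To compare the noise terms, put $m=\frac1n\operatorname{tr}A$, so that
$$
1-m=\frac1{1+\delta},\qquad \frac\kappa n\sum_j\frac{\mu_j}{(\mu_j+\kappa)^2}=m-\alpha.\tag{10}
$$
The coefficients of $\sigma^2$ printed in [1] for the test and training risks then become, respectively,
$$
1+(1+\delta)m-(1+\delta)\frac{m-\alpha}{1-\alpha}=\frac1{1-\alpha},\qquad
1-m-\frac{m-\alpha}{(1+\delta)(1-\alpha)}=\frac1{(1+\delta)^2(1-\alpha)} .
$$
Both agree with Theorem 1. Section 5 treats the signal term of the training risk.

## 4. Special Case of Identity Covariance

**Corollary 1.** *In the setting of Theorem 1, let $\Sigma=I$ and keep $\sigma^2$ and $S/q$ fixed. Then*
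$$
\mathcal R_{\rm test}\to R_\infty=\frac{\sigma^2(1+\kappa)^2+\kappa^2S/q}{(1+\kappa)^2-c},\qquad
\mathcal R_{\rm train}\to\frac{R_\infty}{(1+\delta)^2},
$$
*where $\kappa=\lambda(1+\delta)$ and $\delta$ is the positive root of $\lambda\delta^2+(1+\lambda-c)\delta-c=0$.*

**Proof.** Equation (2) is this quadratic with $d/n$ in place of $c$, and $\alpha=(d/n)/(1+\kappa)^2$. The positive root is continuous in $c$. ∎

The last noise term of the training risk in [1, Corollary 1] carries a factor $1+\delta$ that is absent from [1, Theorem 1]. That factor should be removed.

## 5. The Training Risk for a General Covariance

The signal term of the training risk is printed in [1, Theorem 1] as
$$
T'=\frac{1+\delta}q\Bigg[\lambda^2\sum_j\frac{s_j}{\mu_j+\kappa}-\frac{\lambda^3(1+\delta)}{1-\alpha}\sum_j\frac{s_j}{(\mu_j+\kappa)^2}\Bigg],
$$
whereas Theorem 1 gives
$$
T=\frac{\lambda^2}{q(1-\alpha)}\sum_j\frac{\mu_js_j}{(\mu_j+\kappa)^2}.
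$$
By (10),
$$
T'-T=\frac{\lambda\kappa}{q(1-\alpha)}\sum_js_j\frac{(m-\alpha)\mu_j-\alpha\kappa}{(\mu_j+\kappa)^2}
=\frac{\lambda\kappa^2}{qn(1-\alpha)}\sum_{j,k}\frac{s_j\,\mu_k(\mu_j-\mu_k)}{(\mu_j+\kappa)^2(\mu_k+\kappa)^2}.
$$
For bounded $\sigma^2$ and $S/q$, the printed training formula therefore holds exactly when this difference tends to zero. The difference vanishes when $\Sigma$ is a multiple of the identity, but not in general.

**A counterexample.** Take $d=n$, $q=1$, $\lambda=\frac12$ and $\sigma^2=\frac1{25}$. Let $x\sim\mathcal N(0,\Sigma)$ with $\Sigma=\operatorname{diag}(\frac14,1,\dots,1)$, which satisfies Assumption 1 by Gaussian concentration. Let $\Delta$ be the first coordinate vector.

The fixed-point equation is $\frac1{1+\delta}+\frac2{3+\delta}=1+O(1/n)$, so $\delta\to1$, $\kappa\to1$ and $\alpha\to\frac14$. Hence $T'\to-\frac2{75}$, while the noise term tends to $\frac1{75}$. The printed formula thus predicts a mean squared error of $-\frac1{75}$, which is impossible. By Theorem 1, the true limit is $\frac1{15}$.

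## 6. Conclusion and Outlook

Both risks of MAP regression follow from two scalar traces, one leave-one-out identity and a difference of squares. Assumption 1 enters only through the estimates of Step 1, so any feature law satisfying them is covered. The noise enters only through $\mathbb E[\varepsilon_ix_i]=0$, its second moment $\sigma^2$, and the moment bounds $\varepsilon_i=O(\sigma)$, for each output coordinate. The same proof therefore allows heteroscedastic noise and nonlinear teachers whose residuals have these properties. Our constants deteriorate as $\lambda\to0$, and an equally short treatment of the ridgeless limit would be of interest.

## References

[1] M. Tiomoko and E. Schnoor, "Incorporating priors in learning: a random matrix study under a teacher–student framework," arXiv:2509.22124, 2025.

[2] C. Louart and R. Couillet, "Concentration of measure and large random matrices with an application to sample covariance matrices," arXiv:1805.08295, 2018.

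[3] C. Chouard, "Quantitative deterministic equivalent of sample covariance matrices with a general dependence structure," arXiv:2211.13044, 2022.

[4] E. Dobriban and S. Wager, "High-dimensional asymptotics of prediction: ridge regression and classification," *Ann. Statist.* 46, 2018.

[5] T. Hastie, A. Montanari, S. Rosset and R. J. Tibshirani, "Surprises in high-dimensional ridgeless least squares interpolation," *Ann. Statist.* 50, 2022.

[6] C. Cheng and A. Montanari, "Dimension free ridge regression," arXiv:2210.08571, 2022.

[7] C. Louart, "Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control," arXiv:2109.02644, 2026 version.

[8] T. Misiakiewicz and B. Saeed, "A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator," arXiv:2403.08938, 2024.

[9] T. Stark and N. Dörnemann, "Quantitative resolvent calculus for sample covariance matrices," arXiv:2610.33087, 2026.

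[10] N. El Karoui, "Asymptotic behavior of unregularized and ridge-regularized high-dimensional robust regression estimators: rigorous results," arXiv:1311.2445, 2013.

[11] X. Mai and Z. Liao, "High dimensional classification via regularized and unregularized empirical risk minimization: precise error and optimal loss," arXiv:1905.13742, 2019.

[12] C. Yaakoubi, C. Louart, M. Tiomoko and Z. Liao, "Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization," arXiv:2604.03146, 2026.

[13] J. Mourtada and L. Rosasco, "An elementary analysis of ridge regression with random design," arXiv:2203.08564, 2022.

[14] N. El Karoui, "Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond," *Ann. Appl. Probab.* 19, 2009.

[15] J. W. Silverstein, "Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices," *J. Multivariate Anal.* 55, 1995.

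[16] Z. Bai and W. Zhou, "Large sample covariance matrices without independence structures in columns," *Statist. Sinica* 18, 2008.

[17] G. H. Golub, M. Heath and G. Wahba, "Generalized cross-validation as a method for choosing a good ridge parameter," *Technometrics* 21, 1979.

[18] P. C. Bellec and C.-H. Zhang, "Second-order Stein: SURE for SURE and other applications in high-dimensional inference," *Ann. Statist.* 49, 2021.
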